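\documentclass[12pt,fleqn]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[comma]{natbib}

\newcommand{\BF}{{\rm BF}}
\newcommand{\FDR}{{\rm FDR}}
\newcommand{\FDP}{{\rm FDP}}
\newcommand{\BFDR}{\overline{\rm FDR}}
\newcommand{\E}{{\rm E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\N}{\mathcal{N}}
\newtheorem{prop}{PROPOSITION}
\newtheorem{lemma}{LEMMA}
\newtheorem{corollary}{COROLLARY}
\numberwithin{equation}{section}

\begin{document}
\title{\large\bf Finite-sample Bayesian FDR Control from Bayes Factors Alone, with Asymptotically Optimal Power}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study false discovery rate (FDR) control when the only input is one Bayes factor per test and the alternative models may be wrong. Wen (2013) showed that a plug-in Bayesian rule controls the frequentist and the Bayesian FDR when the sample sizes and the number of null tests are large, and conjectured that large samples are unnecessary. We disprove the conjecture for that rule. We then construct two procedures for which both guarantees hold at every sample size and for every number of tests, without consistency assumptions or permutations. In the two-group model we determine, to first order, the largest number of discoveries that any rule with such guarantees can make from Bayes factors alone. One of our procedures attains this limit. The other is non-randomized and attains the corresponding limit for threshold rules.
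\end{abstract}

\section{Introduction}

In many genomic studies a Bayes factor is cheap to compute for each test, while a $p$-value requires thousands of permutations. It is therefore attractive to control the false discovery rate (FDR) of \citet{BH} directly from Bayes factors. The standard Bayesian procedure \citep{Newton,Mueller} does so if the whole model is correct. \citet[Proposition 1]{Wen} proved that it tolerates misspecified alternatives when a conservative estimate of the null proportion is plugged in. That theorem assumes Bayes factors that are consistent under the null, many null tests, and a large sample for each test. Wen conjectured that the last requirement could be dropped.

A Bayes factor with a correct null model is an e-value, that is, its null mean is at most one. Finite-sample control of the frequentist FDR is therefore now available from the e-BH procedure \citep{WR} and from its closed \citep{closure}, anchored \citep{anchored} and randomized \citep{XR,BB} improvements. These procedures are valid under arbitrary dependence. For that setting \citet{SW} showed that weighted versions of closed e-BH form a complete class; they explicitly left aside independent e-values. For independent e-values there are confidence bounds on the number of true discoveries \citep{VW} and strong tests of the global null \citep{Ming}. Power can also be gained when null distributions are available \citep{WR,LR}, but these are what the user of Bayes factors wishes to avoid computing. To our knowledge, it has remained open how many discoveries independent Bayes factors can support, and which procedure delivers them.

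We answer this question and strengthen Wen's theorem in two ways. First, we obtain both of its conclusions in finite samples, assuming only a conditional bound on the null means (Proposition \ref{main}). This requires a new rule, because the conjecture is false for the original one (Proposition \ref{counter}). Second, we show that the new procedures are asymptotically optimal, with no assumption on the alternatives (Propositions \ref{frontier} and \ref{limit}). They asymptotically make at least as many discoveries as closed e-BH. In some models they find every signal, while every procedure valid under arbitrary dependence usually finds none.

Section 2 fixes the notation. Section 3 presents the procedures and their guarantees, and Section 4 establishes their optimality. Section 5 compares them with existing methods, and Section 6 discusses their limitations. The proofs are in the appendices.

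\section{Notation and Setup}

We test $m$ hypotheses at a level $\alpha\in(0,1)$. Test $i$ has data $Y_i$ and an indicator $Z_i$, which is $0$ if its null hypothesis is true and $1$ otherwise. Write $\Y=(Y_1,\dots,Y_m)$, $\Z=(Z_1,\dots,Z_m)$ and $\N=\{i:Z_i=0\}$. The analyst computes $\BF_i=p_i^1(Y_i)/p_i^0(Y_i)\in[0,\infty)$ from a null density $p^0_i$ and a working alternative density $p_i^1$.

All probabilities refer to the true joint law of $(\Z,\Y)$. Our only assumption on this law is that, for every $i$,
\begin{equation}\label{C}
\E\left(\BF_i\mid \Z,\ (\BF_j)_{j\ne i}\right)\le 1\quad\text{on the event }\{Z_i=0\}.
\end{equation}
This is a multiple testing form of the co-validity condition of \citet{Ming}. It holds for any choice of $p_i^1$ if the tests are independent given $\Z$ and each $p_i^0$ is the true null density. It thus covers Wen's mixture model, with any prior on the null proportion $\pi_0$, as well as a fixed $\Z$.

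A \emph{rule} selects the rejected tests using the Bayes factors and, possibly, independent random numbers. Let $D$ be the number of rejections and $\FDP$ the number of rejected nulls divided by $D\vee1$. The Bayesian and frequentist FDR are
\[
\BFDR=\E(\FDP\mid\Y,D),\qquad \FDR=\E(\FDP).
\]
In all our procedures $D$ is a function of the data, so $\BFDR$ is the usual $\E(\FDP\mid\Y)$.

Three existing rules will be used for comparison.
\begin{itemize}
\item Wen's rule computes $\hat v_i=(1-\hat\pi_0)\BF_i/\{\hat\pi_0+(1-\hat\pi_0)\BF_i\}$. It rejects the largest set $\{i:\hat v_i>t\}$ on which $1-\hat v_i$ averages at most $\alpha$. Wen's EBF estimate is $\hat\pi_0=d_0/m$, where $d_0$ is the largest $d$ for which the $d$ smallest Bayes factors average less than $1$. Wen's theorem concludes, in the limit, that $\FDR\le\alpha$ and $\Pr(\BFDR\le\alpha)\to1$.
\item The e-BH procedure finds the largest $r$ such that at least $r$ Bayes factors are at least $m/(\alpha r)$, and rejects those tests.
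\item Closed e-BH rejects a largest set $R$ such that $|R\cap I|\le\alpha|R|\sum_{i\in I}\BF_i/|I|$ for all nonempty $I\subseteq\{1,\dots,m\}$.
\end{itemize}

\section{Finite-sample Control of Bayesian FDR}

\subsection{General Approach}

Define the \emph{excess} and the \emph{shortfall} of test $i$, and the total shortfall, by
\[
a_i=(\BF_i-1)_+,\qquad b_i=(1-\BF_i)_+,\qquad B=\sum_{i=1}^m b_i.
\]
For a null test, the expected excess is at most the expected shortfall. The observed $B$ therefore acts as a budget for the total excess of the null tests. Excesses may be very heavy-tailed, but the budget is respected with high probability once a few of them are discarded.

For an integer $k\ge1$, let $P_k$ be the sum of the null excesses after the $k-1$ largest are removed, with $P_k=0$ if $|\N|<k$. Put $T_k=P_k/(B+k)$.

\begin{lemma}\label{moment}
Assume (\ref{C}). If $f\ge0$ is a measurable function of the Bayes factors that is nonincreasing in each of them, then
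\[
\E\left(T_k^k f\right)\le \E(f).
\]
\end{lemma}

In particular, $\Pr(T_k\ge c)\le c^{-k}$ for every $c>0$. The proof, in Appendix A, combines two known devices. One is the use of sums of products of e-values \citep{VW,Ming}. The other is the leave-one-out argument behind the ``$+1$'' in adaptive procedures for $p$-values \citep{STS,BKY}.

Suppose that, given the data, a rule rejects test $i$ with probability $\phi_i$. For a non-randomized rule each $\phi_i$ is $0$ or $1$. Fix constants $c_k\ge1$. We estimate the number of false discoveries by
\begin{equation}\label{Vhat}
\hat V_k(\phi)=k-1+\min_{\lambda\ge0}\Big\{\lambda c_k(B+k)+\sum_{i=1}^m(\phi_i-\lambda a_i)_+\Big\}.
\end{equation}
By linear programming duality, the minimum is the largest rejection mass of a fractional set of tests whose excesses fit within the budget $c_k(B+k)$. Guarding against the least favorable plausible null set is the idea of closed testing \citep{GS,closure}.

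The amount of trimming should grow with the number of rejections. Let $k_r$ be the largest element of $\{1,2,4,8,\dots\}$ not exceeding $\max(1,\sqrt{\alpha r})$. Sums over $k$ always run over these powers of two. Our main result is the following.

\begin{prop}\label{main}
Assume (\ref{C}), and consider a rule such that
\begin{enumerate}
\item $D$ is a function of the Bayes factors that is nondecreasing in each of them;
\item $(1+2/k_D)\,\hat V_{k_D}(\phi)\le\alpha D$ whenever $D\ge1$.
\end{enumerate}
Then, for any number of tests, any sample sizes and any alternatives,
\[
\FDR\le\alpha\qquad\text{and}\qquad\Pr(\BFDR>\alpha)\le\frac12\sum_k c_k^{-k}.
\]
In particular, for $\eta\in(0,1]$ the choice $c_k=(k/\eta)^{1/k}$ gives $\Pr(\BFDR\le\alpha)\ge1-\eta$.
\end{prop}

The proof is in Appendix B. Condition 1, used through the function $f$ of Lemma \ref{moment}, is what allows the data to choose $k$. If only the frequentist guarantee is wanted, one may take $c_k=1$. With $\eta=1/m$, both of Wen's conclusions hold uniformly over all laws satisfying (\ref{C}).

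\subsection{Two Procedures}

\subsubsection{Threshold Procedure}

The first procedure, which we call TBF, is non-randomized. Let $a_{[1]}\ge\dots\ge a_{[m]}$ be the ordered excesses.
\begin{enumerate}
\item For $r=1,\dots,m$, with $k=k_r$, compute
\[
\hat V^{T}(r)=k-1+\min_{\lambda\ge0}\Big\{\lambda c_k(B+k)+\sum_{j\le r}(1-\lambda a_{[j]})_+\Big\}.
\]
\item Let $D$ be the largest $r$ with $(1+2/k_r)\hat V^T(r)\le\alpha r$, or $0$ if there is none.
\item Reject the $D$ tests with the largest Bayes factors, breaking ties by index.
\end{enumerate}
The minimum in step 1 counts how many of $a_{[r]},a_{[r-1]},\dots,a_{[1]}$ can be paid, in this order, from the budget, the last one fractionally. With $r=m$ and budget $B>0$, this count is Wen's $d_0$ up to rounding. Thus TBF applies the idea of the EBF estimate to the rejection set itself.

\subsubsection{Lottery Procedure}

Under misspecification, the nulls might all lie just above the threshold. The second procedure, which we call LBF, protects against this by drawing the borderline tests by lot. Let $S(\lambda)=\sum_i\min(1,\lambda a_i)$.
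\begin{enumerate}
\item For $r=1,\dots,m$, with $k=k_r$, compute
\[
\hat V^{L}(r)=k-1+\min_{\lambda\ge0}\big\{\lambda c_k(B+k)+(r-S(\lambda))_+\big\}.
\]
\item Let $D$ be the largest $r$ with $(1+2/k_r)\hat V^L(r)\le\alpha r$. If there is none, reject nothing. Otherwise let $\hat\lambda$ be the smallest minimizer for $r=D$.
\item Start from $\phi_i=\min(1,\hat\lambda a_i)$. Raise these numbers towards $1$, in decreasing order of the Bayes factors, until they sum to $D$.
\item Reject exactly $D$ tests, with inclusion probabilities $\phi_i$.
\end{enumerate}
For step 4, place intervals of lengths $\phi_i$ end to end on $[0,D)$ and select those that meet $U+\mathbb{Z}$, where $U$ is uniform on $[0,1)$ \citep{Madow}. Rejecting with probability proportional to the evidence is an idea we take from \citet{XR}; see also \citet{BB}.

\begin{corollary}\label{both}
The TBF and LBF procedures satisfy conditions 1 and 2 of Proposition \ref{main}. LBF always makes at least as many rejections as TBF.
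\end{corollary}

The verification is in Appendix B. Both procedures can be run in $O(m\log m)$ time using sorting, partial sums and bisection.

\subsection{A Variant for Few Discoveries or Local Dependence}

The factor $1+2/k$ is costly when $\alpha D$ is small. If only the frequentist FDR matters, we can avoid it by fixing $\lambda$ instead of minimizing over it. For an integer $d\ge1$, put $\lambda_r=\alpha r/(B+d)$, and let $D$ be the largest $r\ge0$ with $S(\lambda_r)\ge r$. The simple procedure, SBF, rejects all tests with $\lambda_Da_i\ge1$. It draws the rest of its $D$ rejections with inclusion probabilities proportional to $a_i$.

\begin{prop}\label{simple}
Suppose that each $i$ belongs to a fixed set $J_i$ of at most $d$ tests such that $\E(\BF_i\mid\Z,(\BF_j)_{j\notin J_i})\le1$ on $\{Z_i=0\}$. Then SBF has $\FDR\le\alpha$. Moreover, on every data set:
\begin{enumerate}
\item if e-BH makes at least $d/(1-\alpha)$ rejections, SBF makes all of them;
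\item if $d=1$ and LBF makes $r$ rejections, SBF makes at least $\lfloor(1-\alpha)r\rfloor$.
\end{enumerate}
\end{prop}

For $d=1$ the assumption is (\ref{C}). The proof, in Appendix C, shows that the variables $ma_i/(B+d)$ are compound e-values in the sense of \citet{IWR}.

\subsection{Necessity of the Modifications}

We first show that Wen's rule can fail completely without large samples, even if $\pi_0$ is known.

\begin{prop}\label{counter}
For every $\epsilon\in(0,1/2]$ there is a model with i.i.d.\ tests, $\pi_0=1-\epsilon$, a correct null density, and Bayes factors that are stochastically larger under the alternative, with the following properties as $m\to\infty$. The EBF estimate satisfies $\Pr(\hat\pi_0\ge\pi_0)\to1$. Nevertheless, Wen's rule, with this estimate or with the true $\pi_0$, has
\[
\Pr\Big(\BFDR\ge\frac{1-\epsilon}{1+\epsilon}\Big)\to1
\qquad\text{and}\qquad \liminf\FDR\ge\frac{1-\epsilon}{1+\epsilon}.
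\]
\end{prop}

Next, the finite-sample margin in TBF has the smallest possible order. Let
\[
V^\circ(r)=\min_{\lambda\ge0}\Big\{\lambda B+\sum_{j\le r}(1-\lambda a_{[j]})_+\Big\}
\]
be the uncorrected count. Given a function $w\ge0$, say that a rule \emph{has margin $w$} if it makes at least $r$ rejections whenever $B\ge\alpha r\ge1$ and $V^\circ(r)+w(r)\le\alpha r$.

\begin{prop}\label{margin}
With $c_k=1$, TBF has margin $w(r)=5\sqrt{\alpha r}$. If $w(r)=o(\sqrt r)$ and $m$ is large enough, every rule with margin $w$ has $\FDR>\alpha$ in some model with independent tests satisfying (\ref{C}).
\end{prop}

These two propositions are proved in Appendices D and E.

\section{Optimality in the Two-group Model}

By a \emph{two-group model} we mean that the pairs $(Z_i,\BF_i)$ are i.i.d., the data are the Bayes factors, and the null law $F^0$ of $\BF_i$ has mean at most one. Every such model arises from a correctly specified null: take the working alternative with density $x$ with respect to $F^0$, and put any remaining mass on a point that is never observed.

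Let $F$ be the marginal law of $\BF_i$, and write
\[
a(x)=(x-1)_+,\qquad\beta=\int(1-x)_+\,dF,\qquad A(\lambda)=\int\min(1,\lambda a)\,dF.
\]
We assume $\beta>0$, which only says that Bayes factors below one can occur. For $s\in[0,1]$ define
\begin{equation}\label{vL}
v_L(s)=\min_{\lambda\ge0}\big\{\lambda\beta+(s-A(\lambda))_+\big\},
\end{equation}
and let $q(s)=v_L(s)/s$ for $s>0$. The next result identifies $q(s)$ as the smallest level at which a fraction $s$ of the tests can be rejected.

\begin{prop}\label{frontier}
\begin{enumerate}
\item For every $F$ and $1\le r\le m$, there is a two-group model with marginal $F$ in which every rule satisfies
\[
\Pr\big(D\ge r,\ \BFDR<q(r/m)-\epsilon\big)\le\frac1{\epsilon^2r}\quad\text{for all }\epsilon>0.
\]
\item Let $F$, $r$ and $\eta$ depend on $m$, with $r\to\infty$, $\sqrt r=o(m\beta)$ and $\log(1/\eta)=o(\sqrt r)$. If $\limsup q(r/m)<\alpha$, then LBF with $c_k=(k/\eta)^{1/k}$ has $\Pr(D\ge r)\to1$.
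\end{enumerate}
\end{prop}

The proof, in Appendix F, builds a least favorable model from the optimality conditions of (\ref{vL}). The proposition includes sparse problems, in which $r/m\to0$.

For fixed $F$ the conclusion takes a simpler form. Call a sequence of rules \emph{asymptotically valid} if $\Pr(\BFDR>\alpha+\epsilon)\to0$ for every $\epsilon>0$ in every fixed two-group model. Call a rule a \emph{threshold rule} if it always rejects the $D$ largest Bayes factors. For continuous $F$, choose $t_s\in[0,\infty]$ with $F(t_s,\infty)=s$ and put
\[
v_T(s)=\min_{\lambda\ge0}\Big\{\lambda\beta+\int_{x>t_s}(1-\lambda a)_+\,dF\Big\}.
\]
Let $\rho_L(\alpha)=\sup\{s\in[0,1]:v_L(s)\le\alpha s\}$, and define $\rho_T(\alpha)$ in the same way from $v_T$.

\begin{prop}\label{limit}
Fix any two-group model with $\beta>0$, take $c_k=(km)^{1/k}$, and let $m\to\infty$.
\begin{enumerate}
\item Every asymptotically valid sequence of rules has $D/m\le\rho_L(\alpha)+o_P(1)$. For all but countably many $\alpha$, LBF has $D/m\to\rho_L(\alpha)$ in probability.
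\item If $F$ is continuous, the same statements hold for threshold rules, with $\rho_T$ in place of $\rho_L$ and TBF in place of LBF.
\end{enumerate}
\end{prop}

The proof is in Appendix G. The competing rules may be randomized, asymmetric or tailored to the true $F$. The comparison holds in each model, and not only in a worst case, because the law of $D$ depends on the model through $F$ alone.

Rules that control only the frequentist FDR can gamble, for example by rejecting everything with probability $\alpha$. They still cannot exceed the limit reliably. If such a rule has $\FDR\le\alpha$ in all two-group models, then part 1 of Proposition \ref{frontier} gives $\limsup\Pr(D\ge sm)\le\alpha/q(s)<1$ for every $s\in(\rho_L(\alpha),1]$.

\section{Comparison with Existing Procedures}

Both e-BH and closed e-BH have an FDP of at most $\alpha$ times the average null Bayes factor. By the law of large numbers and bounded convergence, $\E(\FDP-\alpha)_+\to0$, so both are asymptotically valid. Both can be taken to be threshold rules \citep{closure}. In the setting of Proposition \ref{limit}, our procedures therefore make at least as many discoveries as they do, up to $o_P(m)$.

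The gain can be very large. Let $\alpha=0.05$ and $\pi_0=1/2$. Suppose that a null Bayes factor is $0.9$ with probability $40/41$ and $5$ otherwise, so that its mean is one, and that every alternative gives the value $5$. Then $F\{5\}=21/41$, $\beta=2/41$, and $F$ has mean $3$. If $r$ is the number of fives, then
\[
\frac{\hat V^T(r)}{r}\ \xrightarrow{P}\ \frac{\beta/4}{21/41}=\frac1{42}<\alpha.
\]
Hence TBF rejects every alternative with probability tending to one.

In contrast, e-BH and closed e-BH reject nothing, since all Bayes factors are below $1/\alpha$. More generally, any rule that controls the FDR for arbitrarily dependent e-values has $\Pr(D>0)\le3\alpha=0.15$ in this model. To see this, replace the whole vector of Bayes factors by zero with probability $2/3$. Every coordinate then has mean one, so all the hypotheses could be null, and the FDR would be at least $\Pr(D>0)/3$.

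\section{Discussion}

Wen's EBF estimate rests on the fact that null Bayes factors average at most one. Applying this fact to the rejection set, instead of to $\pi_0$, gives finite-sample guarantees. To first order, it also gives all the power available from Bayes factors alone.

The results have three limitations. The null models must be correct, at least in the sense of (\ref{C}). Optimality is relative to rules that see only the Bayes factors, so a method that also uses their null distributions can do better. Finally, the comparison with closed e-BH is asymptotic. With few discoveries, closed e-BH can reject more than TBF or LBF, and SBF is then the most suitable of our three procedures.

The guarantees for LBF and SBF average over the lottery. The lottery can be dropped in a two-group model in which $\Pr(Z_i=0\mid\BF_i=x)$ is nonincreasing in $x$. In that case, rejecting the $D$ largest Bayes factors instead cannot increase $\BFDR$.

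\appendix

\section{Proof of Lemma \ref{moment}}
\begin{proof}
We condition on $\Z$ and write $x=(\BF_1,\dots,\BF_m)$. Let $\sum^*$ denote a sum over ordered $k$-tuples $(i_1,\dots,i_k)$ of distinct null indices. After any $k-1$ or fewer null indices are removed, the remaining null excesses sum to at least $P_k$. Summing over $i_k,i_{k-1},\dots,i_1$ in turn therefore gives
\begin{equation}\label{tuples}
P_k^k\le{\sum}^*a_{i_1}\cdots a_{i_k}.
\end{equation}
Fix a tuple, with index set $I$. Let $x^I$ be $x$ with the coordinates in $I$ replaced by $1$, and put
\[
B_I=\sum_{j\notin I}b_j,\qquad G=\frac{f(x^I)}{(B_I+k)^k}.
\]
The variable $G$ does not depend on the coordinates in $I$. With the convention $0/0=0$, we claim that
\[
\E\Big[\frac{f(x)\prod_{I}a_i}{(B+k)^k}\Big]
\le\E\Big[G\prod_Ia_i\Big]
\le\E\Big[G\prod_Ib_i\Big]
\le\E\Big[\frac{f(x)\prod_Ib_i}{B^k}\Big].
\]
For the first inequality, $\prod_Ia_i>0$ implies $x\ge x^I$ and $B=B_I$. For the second, (\ref{C}) says that $\E(a_i\mid(x_j)_{j\ne i})\le\E(b_i\mid(x_j)_{j\ne i})$ for $i\in\N$, so we may replace $a_i$ by $b_i$ one index at a time. For the third, $\prod_Ib_i>0$ implies $x\le x^I$ and $0<B\le B_I+k$.

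The lemma follows by summing over the tuples, using (\ref{tuples}) on the left and $\sum^*b_{i_1}\cdots b_{i_k}\le B^k$ on the right.
\end{proof}

\section{Proofs of Proposition \ref{main} and Corollary \ref{both}}
\begin{proof}[Proof of Proposition \ref{main}]
Fix $k$ and $\lambda\ge0$. Use $\phi_i\le1$ for the nulls removed in the definition of $P_k$, and $\phi_i\le\lambda a_i+(\phi_i-\lambda a_i)_+$ for the others. This gives
\[
\sum_{i\in\N}\phi_i\le k-1+\lambda P_k+\sum_{i=1}^m(\phi_i-\lambda a_i)_+.
\]
Since $P_k=(T_k/c_k)\,c_k(B+k)$, we obtain, for all $k$ and $\phi$ simultaneously,
\begin{equation}\label{path}
\sum_{i\in\N}\phi_i\le\max(1,T_k/c_k)\,\hat V_k(\phi).
\end{equation}

Put $\kappa_1=1$ and $\kappa_k=1/(2k)$ for $k\ge2$. Then $\max(1,t)\le1+\kappa_kt^k$ for all $t\ge0$. This is clear for $k=1$. For $k\ge2$, the maximum of $(t-1)/t^k$ is $(1-1/k)^{k-1}/k\le1/(2k)$.

Let $K=k_D$, where $k_0=1$, and let $\alpha_k=\alpha k/(k+2)$. By (\ref{path}) and condition 2,
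\begin{equation}\label{key}
\E(\FDP\mid\Y,\Z)=\frac{\sum_{i\in\N}\phi_i}{D\vee1}\le\alpha_K\big\{1+\kappa_K(T_K/c_K)^K\big\}.
\end{equation}
This holds trivially when $D=0$.

By condition 1, the indicator $I(K\le k)$ is nonincreasing in the Bayes factors. Using $c_k\ge1$ and Lemma \ref{moment}, we get
\begin{align*}
\FDR&\le\E(\alpha_K)+\sum_k\alpha_k\kappa_k\,\E\big[T_k^k\,I(K\le k)\big]\\
&\le\E(\alpha_K)+\sum_k\alpha_k\kappa_k\Pr(K\le k)
=\E\Big[\alpha_K+\sum_{k\ge K}\alpha_k\kappa_k\Big].
\end{align*}
The expression in the last bracket never exceeds $\alpha$. For $K\ge2$, it is at most $\alpha\{K/(K+2)+1/K\}\le\alpha$. For $K=1$, it is at most
\[
\alpha\Big(\frac13+\frac13+\frac18+\frac1{12}+\sum_{k\ge8}\frac1{2k}\Big)=\alpha.
\]
This proves $\FDR\le\alpha$.

Now take the expectation of (\ref{key}) given $\Y$, which determines $K$. We have $\alpha=\alpha_K(1+2/K)$ and $\kappa_K\le1/K$. Hence $\BFDR>\alpha$ implies $\E(T_k^k\mid\Y)>2c_k^k$ for $k=K$. Lemma \ref{moment} gives $\E(T_k^k)\le1$, so Markov's inequality and a union bound yield the second claim. Finally, if $c_k^k=k/\eta$, the bound equals $\sum_k\eta/(2k)=\eta$.
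\end{proof}

\begin{proof}[Proof of Corollary \ref{both}]
Raising a Bayes factor cannot increase $B$, and cannot decrease any $a_{[j]}$ or $S(\lambda)$. It therefore cannot increase $\hat V^T(r)$ or $\hat V^L(r)$, which gives condition 1 for both procedures.

For TBF, $\hat V_{k_D}(\phi)=\hat V^T(D)$, which gives condition 2. For LBF we have $S(\hat\lambda)\le D$, since otherwise a slightly smaller $\lambda$ would lower the objective. Step 3 is thus well defined, and it produces $\sum_i(\phi_i-\hat\lambda a_i)_+=D-S(\hat\lambda)$. Hence $\hat V_{k_D}(\phi)\le\hat V^L(D)$, and condition 2 holds.

Finally,
\[
\sum_{j\le r}(1-\lambda a_{[j]})_+=r-\sum_{j\le r}\min(1,\lambda a_{[j]})\ge(r-S(\lambda))_+,
\]
so $\hat V^L(r)\le\hat V^T(r)$ for all $r$.
\end{proof}

\section{Proof of Proposition \ref{simple}}
\begin{proof}
If $n>D$ tests had $\lambda_Da_i\ge1$, then $S(\lambda_n)\ge n$, contradicting the choice of $D$. Together with $S(\lambda_D)\ge D$, this shows that SBF is well defined and that $\phi_i\le\lambda_Da_i$ for all $i$. Hence $\FDR\le\alpha\,\E\sum_{i\in\N}a_i/(B+d)$.

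Condition on $\Z$, take $i\in\N$, and put $B_i=\sum_{j\notin J_i}b_j$. Since $B_i\le B\le B_i+d$, the assumption gives
\[
\E\frac{a_i}{B+d}\le\E\frac{a_i}{B_i+d}\le\E\frac{b_i}{B_i+d}\le\E\frac{b_i}{B},
\]
again with $0/0=0$. Summing over $i\in\N$ proves $\FDR\le\alpha$.

Suppose e-BH makes $r\ge d/(1-\alpha)$ rejections. The rejected Bayes factors exceed one, so $B\le m-r$. Each rejected test has $\alpha ra_i\ge m-\alpha r\ge B+d$, that is, $\lambda_ra_i\ge1$. Thus $D\ge r$, and these tests have $\lambda_Da_i\ge1$. This proves statement 1.

Suppose LBF makes $r\ge1$ rejections, and put $\sigma=S(\hat\lambda)\le r$. Then $\hat\lambda(B+1)+r-\sigma\le\alpha r$. It follows that $\sigma\ge(1-\alpha)r$ and $\hat\lambda(B+1)\le\alpha\sigma$. For $d=1$ and $n=\lfloor\sigma\rfloor$, we therefore have $\lambda_n\ge\hat\lambda n/\sigma$. As $S$ is nondecreasing and concave with $S(0)=0$, we get $S(\lambda_n)\ge(n/\sigma)S(\hat\lambda)=n$. This proves statement 2.
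\end{proof}

\section{Proof of Proposition \ref{counter}}
\begin{proof}
Put $h=\epsilon/4$, $M=5/(\alpha\epsilon)$ and $t=(1-h)/(1/2-h/M)$. Then $1<t<2<M$. Under the null, let $Y_i$ take the values $0,t,M$ with probabilities $1/2$, $1/2-h/M$, $h/M$. Its mean is one, so $p^1(y)=yp^0(y)$ is a density, and with this working alternative $\BF_i=Y_i$.

Let the true alternative be the null law conditioned on $Y_i>0$. The true posterior probability of the null is then $1$ at $0$, and $(1-\epsilon)/(1+\epsilon)$ at both $t$ and $M$. It therefore suffices to check the claim about $\hat\pi_0$ and to show that the rule rejects something with probability tending to one.

The marginal law has mass $\pi_0/2$ at $0$ and mass $(1+\epsilon)(1/2-h/M)>\pi_0/2$ at $t$. The average of the $\lceil\pi_0m\rceil$ smallest Bayes factors thus tends to $t/2<1$. Hence $\Pr(\hat\pi_0\ge\pi_0)\to1$.

Next, $\E\min(\BF_i,2)\ge(1+\epsilon)(1-h)\ge1+\epsilon/2$. For every $d\ge(1-\epsilon/5)m$, the sum of the $d$ smallest Bayes factors is at least
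\[
\sum_i\min(\BF_i,2)-2\epsilon m/5\ \ge\ m\{1+\epsilon/10-o_P(1)\}.
\]
So $1-\hat\pi_0\ge\epsilon/5$ with probability tending to one. The true $\pi_0$ satisfies this inequality too. When it holds, every test with $\BF_i=M$ has $1-\hat v_i\le1/\{(1-\hat\pi_0)M\}\le\alpha$ and is rejected. Such tests exist with probability tending to one.
\end{proof}

\section{Proof of Proposition \ref{margin}}
\begin{proof}
Put $v=\alpha r$ and $k=k_r$. Suppose that $B\ge v\ge1$ and $V^\circ(r)\le v-5\sqrt v$. Then $\sqrt v/2<k\le\sqrt v$, so $2k+2v/k\le5\sqrt v$. Consequently,
\[
\hat V^T(r)\le k-1+\Big(1+\frac kB\Big)V^\circ(r)\le V^\circ(r)+2k\le v-\frac{2v}k\le\frac{v}{1+2/k}.
\]
This proves the first statement.

For the second, split the tests into $m_1$ alternatives and $n$ nulls so that $r_0=m_1/(1-\alpha)$ satisfies $\alpha r_0=n/3+O(1)$. Then $r_0=m_1+n/3+O(1)$. Give each alternative the Bayes factor $m+1$. Let the null Bayes factors be independent, equal to $3$ with probability $1/3$ and to $0$ otherwise. If $X$ is the number of threes, then $B=n-X$.

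We work on the event $\{X\le0.4n\}$, whose complement has exponentially small probability. On this event, for large $m$, we have $B\ge\alpha r$ for all $r\le\max(r_0,m_1+X)$.

Taking $\lambda=1/m$ shows that $V^\circ(r)\le r-m_1+1$ for $r\ge m_1$. A rule with margin $w$ therefore has $D\ge r_0-o(\sqrt m)$. Since $\FDP\ge1-m_1/D$ and $1-m_1/r_0=\alpha$, it has $\FDP\ge\alpha-o(m^{-1/2})$.

Suppose in addition that $X\ge n/3+\sqrt n$. By the central limit theorem, this happens with probability bounded away from zero. For $r=m_1+X$, taking $\lambda=1/2$ gives
\[
V^\circ(r)\le B/2\le n/3-\sqrt n/2\le\alpha r-w(r)
\]
for large $m$. Hence $D\ge r_0+\sqrt n-O(1)$, and $\FDP\ge\alpha+cm^{-1/2}$ for a constant $c>0$. Taking expectations shows that $\FDR>\alpha$ for large $m$.
\end{proof}

\section{Proof of Proposition \ref{frontier}}
\begin{proof}
Put $s=r/m$. The objective in (\ref{vL}) is convex and continuous, and it tends to infinity with $\lambda$. Let $\lambda_0$ be a minimizer. Comparison with $\lambda=0$ gives $\lambda_0\beta\le v_L(s)\le s$. Also $A(\lambda_0)\le s$, since otherwise a slightly smaller $\lambda$ would be better.

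\emph{Part 1.} We construct a number $\gamma\in[0,1]$ and a function $g:[0,\infty)\to[0,1]$ such that
\begin{equation}\label{lfm}
g=1\text{ on }[0,1],\qquad\int ag\,dF\le\beta,\qquad\gamma s-\int(\gamma-g)_+\,dF=v_L(s).
\end{equation}

If $\lambda_0=0$, then $v_L(s)=s$. The right derivative of the objective at $0$ is $\beta-\int a\,dF$, and it is nonnegative. We may therefore take $\gamma=1$ and $g\equiv1$.

Suppose $\lambda_0>0$. The concave function $A$ has right and left derivatives $\int_{\lambda_0a<1}a\,dF$ and $\int_{\lambda_0a\le1}a\,dF$ at $\lambda_0$. Since zero is a subgradient of the objective at $\lambda_0$, there are a number $A'$ between these derivatives and a number $\gamma\in[0,1]$ with
\[
\beta=\gamma A',\qquad\gamma\{s-A(\lambda_0)\}=(s-A(\lambda_0))_+.
\]
Let $h(x)$ be $1$ where $\lambda_0a(x)<1$ and $0$ where $\lambda_0a(x)>1$. At the remaining point, choose its value in $[0,1]$ so that $\int ah\,dF=A'$. Set $g=1$ on $[0,1]$ and $g=\gamma h$ elsewhere. Then $\int ag\,dF=\beta$ and $(\gamma-g)_+=\gamma(1-h)$. Because $\min(1,\lambda_0a)=\lambda_0ah+1-h$, we have
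\[
v_L(s)=\lambda_0\beta+\gamma\Big\{s-\lambda_0A'-\int(1-h)\,dF\Big\}=\gamma s-\int\gamma(1-h)\,dF.
\]
This establishes (\ref{lfm}).

Now draw $\BF_i$ from $F$, and set $Z_i=0$ with conditional probability $g(\BF_i)$, independently over $i$. Since $\int(x-1)g\,dF=\int ag\,dF-\beta\le0$, this is a two-group model with marginal $F$.

Let $W=\sum_{i=1}^m(\gamma-g(\BF_i))_+$. Given the data, any set $R$ with $|R|\ge r$ has expected FDP
\[
\frac1{|R|}\sum_{i\in R}g(\BF_i)\ge\gamma-\frac Wr.
\]
Thus every rule has $\BFDR\ge\gamma-W/r$ on $\{D\ge r\}$. By (\ref{lfm}), $\gamma-\E(W)/r=q(s)$. The summands of $W$ are independent and lie in $[0,1]$, so ${\rm Var}(W)\le\E(W)\le r$. Chebyshev's inequality completes the proof of part 1.

\emph{Part 2.} Let $k=k_r$, which is of order $\sqrt r$. The assumptions give $c_k\to1$ and $k=o(m\beta)$. The variable $B$ has mean $m\beta\to\infty$ and variance at most $m\beta$, so $c_k(B+k)=m\beta\{1+o_P(1)\}$. The variable $S(\lambda_0)$ has mean $mA(\lambda_0)\le r$ and variance at most $r$.

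Evaluating the objective in $\hat V^L(r)$ at $\lambda_0$, and using $\lambda_0m\beta\le r$, we obtain
\[
\hat V^L(r)\le\lambda_0m\beta+(r-mA(\lambda_0))_++o_P(r)=r\{q(s)+o_P(1)\}.
\]
Since $1+2/k\to1$, the inequality in step 2 of LBF holds at $r$ with probability tending to one.
\end{proof}

\section{Proof of Proposition \ref{limit}}
\begin{proof}
The law of $D$ depends only on $F$. To bound $D$, we may therefore use any two-group model with this marginal. By Proposition \ref{main} with $\eta=1/m$, TBF and LBF are asymptotically valid, so the upper bounds also apply to them.

\emph{Part 1.} The function $v_L$ is Lipschitz, so $q$ is continuous on $(0,1]$. If $\rho_L(\alpha)<s\le1$, then $q(s)>\alpha$. Take the model constructed in Appendix F for this $s$; it does not depend on $m$. In it, $\BFDR\ge\gamma-W/(sm)=q(s)+o_P(1)$ on $\{D\ge sm\}$. Asymptotic validity then forces $\Pr(D\ge sm)\to0$.

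The function $\rho_L$ is nondecreasing, and so it is continuous outside a countable set. Let $\alpha$ be a continuity point with $\rho_L(\alpha)>0$; if $\rho_L(\alpha)=0$ there is nothing more to prove. By considering levels slightly below $\alpha$, we find values $s>0$ arbitrarily close to $\rho_L(\alpha)$ with $q(s)<\alpha$. Part 2 of Proposition \ref{frontier}, with $r=\lfloor sm\rfloor$, shows that LBF has $D/m\ge s-o_P(1)$.

\emph{Part 2.} Fix $s\in(0,1]$. The tests with the $\lfloor sm\rfloor$ largest Bayes factors differ from $\{i:\BF_i>t_s\}$ by $o_P(m)$ elements. Applying the law of large numbers at the minimizing $\lambda$ gives $\hat V^T(\lfloor sm\rfloor)/m\le v_T(s)+o_P(1)$. The lower bound for TBF now follows as in part 1.

For the upper bound, put $u=\infty$ if $\int_{x>t_s}a\,dF\le\beta$. Otherwise, use the continuity of $F$ to choose $u>\max(1,t_s)$ with $\int_{(t_s,u]}a\,dF=\beta$. Taking $\lambda=1/(u-1)$, which is $0$ if $u=\infty$, shows that $v_T(s)\le F(t_s,u]$.

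Declare a test null exactly when its Bayes factor lies in $[0,1]\cup(t_s,u]$. The null mean is at most one, so this is a two-group model with marginal $F$. In it, any threshold rule satisfies
\[
\BFDR\ge\frac{v_T(s)-\epsilon}{s+\epsilon}-o_P(1)\quad\text{on the event }\{|D/m-s|<\epsilon\}.
\]
If $s>\rho_T(\alpha)$, the fraction exceeds $\alpha$ for some $\epsilon=\epsilon(s)>0$. Asymptotic validity then gives $\Pr(|D/m-s|<\epsilon(s))\to0$. For each $\zeta>0$, finitely many of the intervals $(s-\epsilon(s),s+\epsilon(s))$ cover $[\rho_T(\alpha)+\zeta,1]$. Hence $\Pr(D/m\ge\rho_T(\alpha)+\zeta)\to0$.
\end{proof}

\end{document}
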